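# A short proof of the correctness and canonicity of SQEMA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm SQEMA of Conradie, Goranko and Vakarelov tries to eliminate the propositional variables from a formula of the basic modal language. Their main theorem says that whenever it succeeds, the output is a local first-order equivalent of the input, and the input is locally d-persistent and hence canonical. The hard step is a version of Ackermann's lemma for descriptive frames, which is usually reached through a series of closure and intersection lemmas.

We give a short, self-contained proof of the whole theorem that uses none of those lemmas. The value of the variable being eliminated is treated as a second coordinate, ranging over the closed sets of the frame. One induction shows that the relevant formulae define open subsets of the product space, and Ackermann's lemma follows in a few lines.

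## Introduction

Sahlqvist's theorem [12] describes a class of modal formulae that are both first-order definable and canonical. Sambin and Vaccaro [13] derived the second property from the proof of the first. If the computation of a first-order equivalent is also sound on descriptive frames, then a descriptive frame validates the formula exactly when its underlying Kripke frame does. Conradie, Goranko and Vakarelov carried out this plan for every formula on which their algorithm SQEMA succeeds [4, Theorem 4.15]. That is the theorem proved here.

Only one rule of SQEMA causes difficulty. Following Ackermann [1], it eliminates a variable $p$ from the conditions $\alpha\to p$ and $\beta(p)$, where $p$ is absent from $\alpha$ and negative in $\beta$, by giving $p$ its least possible value $\alpha$. On a descriptive frame this value may not be admissible. One must then find a larger admissible value that still satisfies $\beta$.

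In [4, Section 4.2] the search for this value starts from Esakia's lemma [8], which says that $\Diamond$ commutes with directed intersections of closed sets. The authors prove an analogue for the inverse diamond and show that both diamonds preserve closed sets. They extend these facts to compound formulae by three inductions, and finish with another compactness argument. Later treatments in other and more general settings keep this pattern of closure lemmas followed by intersection lemmas. Examples are [5], [6], [3, Lemmas 8.1–8.3] and [15, Lemmas 15–20]. The algebraic proof of Palmigiano, Sourabh and Zhao [11], for the related algorithm ALBA, develops a generalized theory of canonical extensions of maps. As noted in [7], it too relies on an Esakia lemma.

In this paper we show directly that the closed sets satisfying $\beta$ form an *open set* in the upper Vietoris topology. By the definition of that topology, such an open set contains an admissible superset of each of its members. The gain comes from proving openness in the point of evaluation and the value of $p$ *jointly*:

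- Esakia's lemma, its variants and directed families are not needed.
- A single induction on formulae suffices.
- The inverse modality needs no lemmas of its own, because one argument covers $\Box$ and $\Box^{-1}$.
- Compactness enters only through the tube lemma, whose two-line proof is included.

The overall plan, the notion of a syntactically open formula, and the statements of Lemmas 4.4–4.6 are, up to small changes, those of [4]. The use of spaces of closed sets in modal logic goes back to Esakia [8] (see [14]). Continuity of operations is also central to the theory of canonical extensions of Gehrke and Jónsson [10]. The tube lemma is classical, and we read it as a statement about quantifiers in the manner of Escardó [9]. Our contribution is Lemma 4.3 and its use in place of the chain of lemmas described above. We are not aware of an earlier proof along these lines.

Section 1 fixes notation, Section 2 recalls the algorithm, and Section 3 shows the difficulty in an example. Section 4 contains the entire proof, and Section 5 adds some remarks.

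## 1. Preliminaries

### 1.1. Syntax and semantics

The basic modal language $\mathrm{ML}$ has propositional variables, the constants $\top,\bot$, and the connectives $\neg,\wedge,\vee,\Diamond,\Box$. We read $\gamma\to\delta$ as $\neg\gamma\vee\delta$. The language $\mathrm{ML}^+$ also has *nominals* $\mathbf i,\mathbf j,\mathbf k,\dots$ and the inverse diamond $\Diamond^{-1}$. The inverse box $\Box^{-1}$ abbreviates $\neg\Diamond^{-1}\neg$.

An occurrence of a symbol is *positive* or *negative* according as it lies under an even or odd number of negations, once abbreviations are expanded. A formula is *positive* (*negative*) *in* $p$ if all occurrences of $p$ in it, if there are any, are positive (negative). It is *pure* if it has no propositional variables.

A *valuation* $V$ on a Kripke frame $(W,R)$ sends variables to subsets of $W$ and nominals to singletons. The relation $V,x\Vdash\gamma$ is the usual one, with $\Diamond^{-1}$ interpreted along the converse of $R$. We write $V\Vdash\gamma$ if $\gamma$ is true at every point. The valuation $V[p:=C]$ gives $p$ the value $C$ and otherwise agrees with $V$. Enlarging the value of $p$ preserves the truth of formulae positive in $p$, and shrinking it preserves the truth of formulae negative in $p$.

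The *standard translation* $\mathrm{ST}(\gamma,x)$ of a pure formula $\gamma$ is its truth condition at $x$, written in the first-order language of $R$ and equality. A nominal $\mathbf j$ is translated as $x=y_{\mathbf j}$.

### 1.2. General and descriptive frames

A *general frame* $\mathfrak F=(W,R,\mathbb W)$ is a Kripke frame with a Boolean algebra $\mathbb W$ of subsets of $W$ that is closed under $U\mapsto\Diamond U=\{x: Rxy\text{ for some }y\in U\}$. The members of $\mathbb W$ are called *admissible*. Kripke frames are regarded as the general frames with $\mathbb W=2^W$.

A valuation is *admissible* if it gives every propositional variable an admissible value. Nominals may denote arbitrary points. For $\varphi\in\mathrm{ML}$ we write $\mathfrak F,w\Vdash\varphi$ if $V,w\Vdash\varphi$ for all admissible $V$.

The frame $\mathfrak F$ is *descriptive* if it is:

- *differentiated*: distinct points are separated by an admissible set;
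- *tight*: if $Rxy$ fails, then $y\in U$ and $x\notin\Diamond U$ for some $U\in\mathbb W$;
- *compact*: every cover of $W$ by admissible sets has a finite subcover.

Give $W$ the topology with base $\mathbb W$. In a descriptive frame the three conditions yield, in order, that

$$\text{singletons are closed,}\qquad R\text{ is closed in }W\times W,\qquad W\text{ is compact.}\tag{1}$$

For the second, note that the rectangle $(W\setminus\Diamond U)\times U$ is open and misses $R$.

A formula $\varphi\in\mathrm{ML}$ is *locally d-persistent* if, for every descriptive $\mathfrak F=(W,R,\mathbb W)$ and $w\in W$, we have $\mathfrak F,w\Vdash\varphi$ iff $(W,R),w\Vdash\varphi$. It is *canonical* if it is valid on the canonical Kripke frame of every normal modal logic containing it. The canonical general frame of a normal modal logic is descriptive and validates that logic [2, Section 5.5]. So local d-persistence implies canonicity. This textbook fact is the only result we quote.

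## 2. The algorithm SQEMA

### 2.1. The core algorithm

A *system* is a finite set of $\mathrm{ML}^+$-formulae, called *equations*, each of which is required to hold at every point. On input $\varphi\in\mathrm{ML}$ the algorithm does the following.

1. It rewrites $\neg\varphi$ as an equivalent disjunction $\psi_1\vee\dots\vee\psi_r$ of $\mathrm{ML}$-formulae in negation normal form. It then forms the *initial systems* $\{\mathbf i\to\psi_k\}$, where $\mathbf i$ is a reserved nominal.
2. It applies the rules below to each system. It *succeeds* if every system is turned into one with only pure equations.
3. If $\pi_k$ is the conjunction of the $k$-th final system, it returns
$$\mathrm{FO}_\varphi(y_{\mathbf i})\;=\;\bigwedge_{k=1}^r\forall\bar y\,\exists x\,\neg\mathrm{ST}(\pi_k,x),$$
where $\bar y$ lists the variables for the nominals other than $\mathbf i$.

In [4] the second stage is directed by a backtracking search. The search strategy plays no role here, since the proof applies to any finite sequence of rule applications.

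### 2.2. Transformation rules

**I. Rules for the connectives.** Each replaces one equation of the system. The two shift rules may be used in either direction.

$$
\begin{array}{lrcl}
\wedge\text{-rule:}&\beta\to\gamma\wedge\delta&\Longrightarrow&\beta\to\gamma,\quad\beta\to\delta\\
\vee\text{-shift:}&\beta\to\gamma\vee\delta&\Longleftrightarrow&\beta\wedge\neg\gamma\to\delta\\
\Box\text{-shift:}&\gamma\to\Box\delta&\Longleftrightarrow&\Diamond^{-1}\gamma\to\delta\\
\Diamond\text{-rule:}&\mathbf j\to\Diamond\gamma&\Longrightarrow&\mathbf j\to\Diamond\mathbf k,\quad\mathbf k\to\gamma
\end{array}
$$

Here $\mathbf k$ is a new nominal, in particular different from $\mathbf i$.

**II. Ackermann rule.** Suppose that the equations containing $p$ are
$$\alpha_1\to p,\ \dots,\ \alpha_n\to p,\qquad\beta_1,\ \dots,\ \beta_m,$$
where no $\alpha_s$ contains $p$ and every $\beta_t$ is negative in $p$. Replace them by $\beta_1(\alpha/p),\dots,\beta_m(\alpha/p)$, where $\alpha=\alpha_1\vee\dots\vee\alpha_n$.

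**III. Polarity rules.** Interchange $p$ and $\neg p$ throughout the system. Alternatively, if the whole system is positive (negative) in $p$, substitute $\top$ (respectively $\bot$) for $p$.

**IV. Auxiliary rules.** These consist of:

- commutativity and associativity of $\wedge$ and $\vee$;
- the replacement of $\gamma\vee\neg\gamma$ by $\top$ and of $\gamma\wedge\neg\gamma$ by $\bot$;
- the usual simplifications of $\wedge,\vee,\to$ when one argument is $\top$ or $\bot$;
- the duality of $\Diamond$ and $\Box$, and conversion to negation normal form.

An auxiliary rule replaces a subformula by an equivalent one. It may delete occurrences of variables, nominals and $\Diamond^{-1}$, but it creates none and changes the polarity of none.

## 3. An example

On input $\Diamond\Box p\to\Box\Diamond p$, the rules in group I lead to the system
$$\mathbf i\to\Diamond\mathbf j,\qquad\Diamond^{-1}\mathbf j\to p,\qquad\mathbf i\to\Diamond\Box\neg p.$$
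The Ackermann rule turns this into
$$\mathbf i\to\Diamond\mathbf j,\qquad\mathbf i\to\Diamond\Box\neg\Diamond^{-1}\mathbf j.$$
The last system can be satisfied with $\mathbf i$ denoting $w$ exactly when $w$ has successors $u$ (named by $\mathbf j$) and $v$ with no common successor. So the output is the Church–Rosser property at $w$.

To pass from the second system back to the first on a Kripke frame, we let $p$ denote the set of successors of $u$. On a descriptive frame that set is closed but possibly not admissible. We need to know that it can be enlarged slightly without falsifying $\mathbf i\to\Diamond\Box\neg p$.

## 4. Correctness and canonicity of SQEMA

### 4.1. Truth as an open condition

**Definition 4.1** ([4]). A formula of $\mathrm{ML}^+$ is *syntactically open* if all occurrences of nominals and of $\Diamond^{-1}$ in it are negative.

Universal quantification over a compact space preserves openness, in the following sense.

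**Lemma 4.2** (Tube lemma). *Let $W$ be a compact space, $Z$ any space, and $O\subseteq W\times Z$ open. Then $\{z\in Z:(y,z)\in O\text{ for all }y\in W\}$ is open.*

*Proof.* Given $z$ in this set, cover $W\times\{z\}$ by finitely many open rectangles $U_t\times N_t\subseteq O$ with $z\in N_t$. Then $\bigcap_tN_t$ is a neighbourhood of $z$ contained in the set. ∎

For a descriptive frame $(W,R,\mathbb W)$, let $\mathcal K$ be the set of all closed subsets of $W$, including $\emptyset$. Note that $\mathbb W\subseteq\mathcal K$. The sets
$${\downarrow}P=\{C\in\mathcal K:C\subseteq P\}\qquad(P\in\mathbb W)$$
cover $\mathcal K$ and are closed under binary intersections. They therefore form a base for a topology on $\mathcal K$, the upper Vietoris topology. Since $P\in{\downarrow}P$,

$$\text{every neighbourhood of a point }C\in\mathcal K\text{ has a member }P\in\mathbb W\text{ with }C\subseteq P.\tag{2}$$

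**Lemma 4.3.** *Let $V$ be an admissible valuation on a descriptive frame, and let $\gamma$ be syntactically open and negative in $p$. Then*
$$\|\gamma\|=\{(x,C)\in W\times\mathcal K:\ V[p:=C],x\Vdash\gamma\}$$
*is open in $W\times\mathcal K$.*

*Proof.* In negation normal form, $\gamma$ is built by $\wedge,\vee,\Diamond,\Box,\Box^{-1}$ from the formulae $\top,\bot,q,\neg q,\neg\mathbf j$ and $\neg p$, where $q$ ranges over the variables other than $p$. We argue by induction on this construction.

Each of $\top,\bot,q,\neg q,\neg\mathbf j$ gives a set $O\times\mathcal K$ with $O$ open, because $V$ is admissible and singletons are closed. A point lies outside a closed set iff it lies outside some admissible superset of it. Hence
$$\|\neg p\|=\bigcup_{P\in\mathbb W}(W\setminus P)\times{\downarrow}P,$$
which is open. The connectives $\wedge$ and $\vee$ give the intersection and the union of two open sets.

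For $\Diamond\delta$, write the open set $\|\delta\|$ as a union of rectangles $U_t\times N_t$, with $U_t$ admissible and $N_t$ open. Then
$$\|\Diamond\delta\|=\bigcup_t(\Diamond U_t)\times N_t,$$
which is open because each $\Diamond U_t$ is admissible.

For $\Box\delta$, we have
$$(x,C)\in\|\Box\delta\|\quad\text{iff}\quad\text{for all }y\in W\ \big[\,(x,y)\notin R\ \text{ or }\ (y,C)\in\|\delta\|\,\big].$$
As $R$ is closed and $\|\delta\|$ is open, the bracketed condition defines an open set of triples $(y,x,C)$. Now apply Lemma 4.2 with $Z=W\times\mathcal K$. For $\Box^{-1}\delta$, replace $(x,y)\notin R$ by $(y,x)\notin R$. ∎

**Lemma 4.4** (Ackermann's lemma). *Let $V$ be an admissible valuation on a Kripke or descriptive frame. Suppose that $p$ does not occur in $\alpha$, that $\beta$ is negative in $p$, and that $\neg\alpha$ and $\beta$ are syntactically open. Then*
$$V\Vdash\beta(\alpha/p)\quad\text{iff}\quad V[p:=P]\Vdash(\alpha\to p)\wedge\beta\ \text{ for some }P\in\mathbb W.$$

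*Proof.* Let $A=\{x:V,x\Vdash\alpha\}$. The left side says that $V[p:=A]\Vdash\beta$. The right side says that $V[p:=P]\Vdash\beta$ for some admissible $P\supseteq A$. Right implies left because $\beta$ is negative in $p$. On a Kripke frame the converse holds with $P=A$.

Suppose then that the frame is descriptive and $V[p:=A]\Vdash\beta$. By Lemma 4.3 the set $\|\neg\alpha\|=(W\setminus A)\times\mathcal K$ is open, so $A\in\mathcal K$. By Lemmas 4.3 and 4.2, the set
$$\{C\in\mathcal K:V[p:=C]\Vdash\beta\}=\{C\in\mathcal K:(x,C)\in\|\beta\|\text{ for all }x\in W\}$$
is open. It has $A$ as a member, so by (2) it has an admissible member $P\supseteq A$. ∎

### 4.2. Executions of the algorithm

**Lemma 4.5.** *In a system obtained from an initial system by the rules, every equation is pure or syntactically open.*

*Proof.* The initial equation $\mathbf i\to\psi_k$ is syntactically open, and the rules turn pure equations into pure ones. Suppose a rule rewrites a syntactically open equation. Each occurrence of a nominal or of $\Diamond^{-1}$ in the result is inherited from that equation with its polarity unchanged, apart from the following three cases.

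- The $\Box$-shift from left to right creates an occurrence of $\Diamond^{-1}$, which is negative.
- The $\Diamond$-rule creates the pure equation $\mathbf j\to\Diamond\mathbf k$, and a negative occurrence of $\mathbf k$ in $\mathbf k\to\gamma$.
- The Ackermann rule inserts copies of $\alpha$. The equations $\alpha_s\to p$ are not pure, so by induction they are syntactically open. Thus nominals and $\Diamond^{-1}$ occur only positively in $\alpha$. Since $\alpha$ replaces negative occurrences of $p$, all the inserted occurrences are negative. ∎

Call a system *solvable at $w$ in $\mathfrak F$* if some admissible valuation $V$ with $V(\mathbf i)=\{w\}$ makes all its equations true everywhere.

**Lemma 4.6.** *Let $\mathfrak F$ be a Kripke or descriptive frame and $w$ a point of it. Let $E$ be obtained from an initial system by the rules, and let $E'$ result from $E$ by one more rule. Then $E$ is solvable at $w$ in $\mathfrak F$ iff $E'$ is.*

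*Proof.* The $\wedge$-rule, the shifts and the auxiliary rules leave the set of solutions unchanged. In particular, both sides of the $\Box$-shift say that $\delta$ holds at every successor of a point where $\gamma$ holds.

For the $\Diamond$-rule, the new equations imply the old one. Conversely, given a solution of $E$, let $\mathbf k$ denote a successor of the point named by $\mathbf j$ at which $\gamma$ holds.

When $p$ and $\neg p$ are interchanged, replace the value of $p$ by its complement. When $\top$ or $\bot$ is substituted for $p$, a solution of $E$ solves $E'$ by monotonicity. A solution of $E'$ then solves $E$ once $p$ is given the admissible value $W$ or $\emptyset$, respectively.

For the Ackermann rule, put $\beta=\beta_1\wedge\dots\wedge\beta_m$. The equations containing $p$ are syntactically open by Lemma 4.5, and hence so are $\neg\alpha$ and $\beta$. The remaining equations do not depend on the value of $p$. The claim is therefore given by Lemma 4.4. ∎

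**Theorem 4.7** (Conradie, Goranko and Vakarelov). *Let $\varphi\in\mathrm{ML}$ be a formula on which SQEMA succeeds. Then the output $\mathrm{FO}_\varphi$ is a local first-order equivalent of $\varphi$ on Kripke frames. Moreover, $\varphi$ is locally d-persistent, and therefore canonical.*

*Proof.* Let $\mathfrak F=(W,R,\mathbb W)$ be a Kripke or descriptive frame, and let $w\in W$. Since $\neg\varphi$ is equivalent to $\psi_1\vee\dots\vee\psi_r$, we have $\mathfrak F,w\Vdash\varphi$ iff no initial system is solvable at $w$. By Lemma 4.6, this holds iff no final system is solvable at $w$.

The $k$-th final system is pure, so a solution of it is just a choice of points for its nominals. It is thus solvable at $w$ iff $\exists\bar y\,\forall x\,\mathrm{ST}(\pi_k,x)$ holds in $(W,R)$ when $y_{\mathbf i}$ denotes $w$. Consequently
$$\mathfrak F,w\Vdash\varphi\quad\text{iff}\quad(W,R)\models\mathrm{FO}_\varphi[y_{\mathbf i}:=w].\tag{3}$$

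For Kripke frames, (3) is the required local equivalence. The right side of (3) does not mention $\mathbb W$. Applying (3) to a descriptive frame and to its underlying Kripke frame therefore gives local d-persistence. Canonicity follows as explained in Section 1.2. ∎

## 5. Concluding remarks

**The syntactic restriction.** The proof of Lemma 4.3 explains the shape of Definition 4.1. The box case uses only that $R$ is a closed relation on a compact space, which is equally true of its converse. The diamond case uses that $\Diamond U$ is open for admissible $U$, and this can fail for $\Diamond^{-1}U$. Similarly, the complement of a singleton is open, while the singleton need not be.

**Intersection lemmas.** These were not used, but they follow from Lemma 4.3. Let $C$ be the intersection of a nonempty downward directed family of closed sets $C_t$. By compactness, every neighbourhood of $C$ in $\mathcal K$ has some $C_t$ as a member. For $\gamma$ as in the lemma, it follows that $(x,C)\in\|\gamma\|$ implies $(x,C_t)\in\|\gamma\|$ for some $t$. The converse holds by monotonicity. Taking complements gives [4, Lemma 4.11], and the case $\gamma=\Box\neg p$ is Esakia's lemma.

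**Scope.** We have treated the core algorithm on the basic modal language, which is the setting of the original theorem, and make no claim about its later extensions. The success of SQEMA on all Sahlqvist and monadic inductive formulae is a separate, syntactic result [4, Section 5]. It is neither used nor reproved here.
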